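# How much noise does the actor–critic algorithm need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two time scale actor–critic algorithm of Borkar and Konda relies on a diminishing noise to leave suboptimal policies. The amount of noise required is determined. With polynomial step-sizes and centred noise, the algorithm solves every finite discounted Markov decision process if and only if the actor's step-size decays more slowly than $1/n$ and the noise amplitude is not $O(n^{-\epsilon})$ for any $\epsilon>0$. In all other cases it can converge to a linearly unstable equilibrium. The critical decay exponent of each nondegenerate policy is computed exactly.

**Keywords.** Actor–critic algorithm; projected stochastic approximation; Markov decision processes; avoidance of traps; two time scales.

## 1. Introduction

An actor–critic algorithm solves a Markov decision process (MDP) by running two recursions side by side. A fast one, the critic, evaluates the current policy, while a slow one, the actor, improves it. Borkar & Konda (1997) analysed such a scheme as a two time scale stochastic approximation. Their actor updates the probabilities of all actions but one, projects the result onto a simplex, and gives the remaining mass to a reference action. It tracks an ordinary differential equation (ODE) whose stable equilibria are the optimal policies.

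Every deterministic policy, however, is an equilibrium of this ODE. To rule out the suboptimal ones, Borkar & Konda add a diminishing noise and appeal to the non-convergence theorems of Pemantle (1990) and Brandière & Duflo (1996). They ask only that the noise have a positive density in a shrinking neighbourhood of the origin. How fast may this neighbourhood shrink?

To our knowledge this question has not been considered, and later work does not answer it. The recursion reappears in Konda & Borkar (1999) and, in a variant with periodic perturbations, in Prashanth *et al* (2015). The non-convergence theorems have been corrected and extended by Raimond & Tarrès (2023), but they need all terms other than the drift and the martingale noise to be negligible. Neither the projection nor the critic's error need be negligible here. Singh *et al* (2026) obtain rates for projected two time scale schemes under a Lyapunov decrease condition, with an actor–critic application to a restricted policy class. Lamberton *et al* (2004) show that the two-armed bandit algorithm can converge to the wrong vertex, but there the noise vanishes at the vertex.

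We answer the question for centred noise. Let the actor's step-size be $n^{-\theta}$ and let the noise amplitude decay like $n^{-\gamma}$. *The algorithm solves every MDP if and only if $\theta<1$ and $\gamma=0$* (theorem 4). Thus an amplitude $1/\ln n$ is adequate when $\theta<1$, but no power law is. For $\theta=1$ even a constant amplitude is inadequate. In particular, theorems 2 and 3 of Borkar & Konda (1997) do not hold without further hypotheses.

For $\theta<1$ we also find which policies are traps. With each suboptimal policy $v$ we associate an explicit ratio $\kappa(v)$ of two action gaps. Under a mild nondegeneracy condition, *$v$ is avoided if $\gamma\kappa(v)<1-\theta$ and is a trap if $\gamma\kappa(v)>1-\theta$* (theorems 1 and 2).

The reason can be seen informally. Suppose that the reference action is worse than the current one by $d$, and that a third action is better by $g$. Simulation noise keeps driving the probability of the reference action to zero, and each time the projection wipes out the small probability of the better action. The latter needs an undisturbed period of about $(\gamma/g)\ln n$, in ODE time, to grow out of danger. An undisturbed period of length $t$ has probability about $e^{-dt}$. Escapes therefore occur at rate $n^{-\gamma d/g}$, while the time available is of order $n^{1-\theta}$. For $\theta=1$ there is a second mechanism: the critic lags behind a slowly improving value, and the lag holds the actor against a face of the simplex.

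Section 2 sets up the algorithm and § 3 develops estimates near the boundary. Sections 4 and 5 treat the two sides of the threshold. Section 6 gives two examples, which complete the characterization, and § 7 lists what remains open.

Several tools are borrowed. Lemma 1 is an elementary one-sided relative of the Lipschitz property of the Skorokhod map (Dupuis & Ishii 1991), which Singh *et al* (2026) also use. Eliminating the fast variable from the slow recursion is familiar from Konda & Tsitsiklis (2004). The survival exponent of the Ornstein–Uhlenbeck process is classical.

## 2. MDPs and the perturbed algorithm

Consider a finite state space $S$, actions $A=\{0,1,\ldots,r\}$ with $r\ge1$, transition probabilities $p(i,j,u)$, costs $k(i,u)$ and a discount factor $\alpha\in(0,1)$. Action 0 is the reference action. For a stationary randomised policy $\pi$, let $Q_\pi$ be its transition matrix and $V_\pi$ its discounted cost. Let $V^*$ be the optimal cost. All norms are maximum norms. For $V\in R^S$ define the gaps

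$$\Delta_V(i,u)=k(i,u)+\alpha\sum_jp(i,j,u)V(j)-V(i).$$

For a deterministic stationary policy $v$, write $\Delta_v$ for $\Delta_{V_v}$, and call $(i,u)$ *improving* if $\Delta_v(i,u)<0$. The policy is suboptimal exactly when it has an improving pair (Puterman 1994). In that case put

$$\kappa(v)=\min_{(i,u)\text{ improving}}\frac{\Delta_v(i,0)^+}{|\Delta_v(i,u)|}.$$

Call $v$ *nondegenerate* if $V_v$ is nonconstant on the support of $p(i,\cdot,u)$ whenever $i$ has an improving action and $\Delta_v(i,u)=0$.

The centralized algorithm of Borkar & Konda (1997) is

$$V_{n+1}(i)=(1-b_n)V_n(i)+b_n\Big[\sum_u\pi_n(i,u)k(i,u)+\alpha V_n(\xi_n(i))\Big],\tag{1}$$

$$\tilde\pi_n(i,u)=\pi_n(i,u)+a_n\big[V_n(i)-k(i,u)-\alpha V_n(\eta_n(i,u))\big]\pi_n(i,u)+a_n\sigma_n\zeta_n(i,u),\tag{2}$$

for $i\in S$ and $1\le u\le r$. The vector $(\pi_{n+1}(i,u))_{u\ge1}$ is the Euclidean projection of $\tilde\pi_n(i,\cdot)$ onto $\{x\in R^r:x\ge0,\ \sum_u x_u\le1\}$, and $\pi_{n+1}(i,0)$ is the remaining mass.

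Let $\mathcal F_n$ be the history before step $n$. Given $\mathcal F_n$, all the variables $\xi_n(i),\eta_n(i,u),\zeta_n(i,u)$ are independent. The first two have laws $Q_{\pi_n}(i,\cdot)$ and $p(i,\cdot,u)$. The $\zeta_n(i,u)$ have a fixed bounded law with mean zero, variance one and a positive density near the origin. The amplitudes $\sigma_n\ge0$ are deterministic and nonincreasing, with decay exponent

$$\gamma=\liminf_{n\to\infty}\frac{\ln(1/\sigma_n)}{\ln n}\in[0,\infty].$$

Unless stated otherwise,

$$a_n=n^{-\theta},\qquad b_n=n^{-q},\qquad \tfrac12<q<\theta\le1.\tag{3}$$

The iteration begins at a time $n_0\ge3$. The *standard start* is $V_{n_0}=0$ with $\pi_{n_0}$ uniform, as in the simulations of Borkar & Konda.

By induction, $\|V_n\|\le\max(\|V_{n_0}\|,\|k\|/(1-\alpha))$. Hence $V_n$ moves by $O(b_n)$ and $\pi_n$ by $O(a_n)$ per step. Positive constants $c,C$ may depend on the data above and on a bound for $\|V_{n_0}\|$, and may change from line to line.

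## 3. Stochastic approximation near the boundary

Fix a state $i$ and suppress it where possible. Let $\bar M_m$ and $M_m(u)$ be $\alpha V_m(\xi_m(i))$ and $\alpha V_m(\eta_m(i,u))$ minus their conditional means. Put $s_m=a_m/b_m$ and, for $u\ge1$,

$$d_m(u)=\Delta_{V_m}(i,u)+M_m(u),\qquad f_m(u)=a_m\sigma_m\zeta_m(u).$$

The Kuhn–Tucker conditions for the projection give multipliers $\lambda_m(u)\ge0$, $u\in A$, with $\lambda_m(u)\pi_{m+1}(u)=0$ and

$$\pi_{m+1}(u)=(1-a_md_m(u))\pi_m(u)+f_m(u)+\lambda_m(u)-\lambda_m(0),\qquad u\ge1.\tag{4}$$

Equation (1) says that $V_{m+1}(i)-V_m(i)=b_m\big(\sum_{u\ge0}\pi_m(u)\Delta_{V_m}(i,u)+\bar M_m\big)$. Summing (4) over $u$ and substituting this identity gives

$$\pi_{m+1}(0)=(1-a_md_m(0))\pi_m(0)+f_m(0)+r\lambda_m(0)-\sum_{u\ge1}\lambda_m(u),\tag{5}$$

where $d_m(0)=\Delta_{V_m}(i,0)$ and

$$f_m(0)=a_m\chi_m-\sum_{u\ge1}f_m(u)+s_m\big(V_{m+1}(i)-V_m(i)\big),\qquad \chi_m=\sum_{u\ge1}\pi_m(u)M_m(u)-\bar M_m.\tag{6}$$

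We call the last term of $f_m(0)$ the *lag*. Since $s_m$ decreases, summation by parts gives, for every constant $y$,

$$\Big|\sum_{m=n}^{l-1}s_m\big(V_{m+1}(i)-V_m(i)\big)\Big|\le2s_n\max_{n\le m\le l}|V_m(i)-y|.\tag{7}$$

Let $t_n=\sum_{m<n}a_m$. The *length* of an interval $I=[n,n']$ is $t_{n'}-t_n$. The interval is a *$T$-block* if $n'$ is the first index for which its length is at least $T$. For $l\in I$ put

$$\Phi_{n,l}(u)=\prod_{m=n}^{l-1}(1-a_md_m(u)),\qquad Z_l(u)=\sum_{m=n}^{l-1}\Phi_{m+1,l}(u)f_m(u).$$

Thus $Z(u)$ solves (4) or (5) with the multipliers removed and $Z_n(u)=0$. For large $n$ and $I$ of length at most $T$, the products lie in $[e^{-KT},e^{KT}]$ for a constant $K$, and summation by parts gives

$$|Z_l(u)|\le C_T\max_{l'\in I}\Big|\sum_{m=n}^{l'-1}f_m(u)\Big|.\tag{8}$$

Formulas (4)–(8) require only that $a_n\to0$ and that $s_n$ be nonincreasing.

*Lemma 1. There is $h\in(0,1/2)$ with the following property. Let $n$ be large, let $I=[n,n']$ have length at most $2h$, and let $\pi_n(u^*)\ge1/(r+1)$. Then*

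$$\sum_{u\in A}\sum_{m=n}^{n'-1}\lambda_m(u)\le C\max_{u\ne u^*}\max_{l\in I}Z_l(u)^-.$$

*Proof.* Let $z$ be the maximum on the right, $\Lambda(u)=\sum_m\lambda_m(u)$ and $H=e^{4Kh}$. For small $h$, the coordinate $\pi(u^*)$ stays positive on $I$, so $\Lambda(u^*)=0$.

If $u\ge1$ and $\Lambda(u)>0$, let $l-1$ be the last index with $\lambda_{l-1}(u)>0$. Solving (4) gives

$$0=\pi_l(u)\ge-z+e^{-2Kh}\Lambda(u)-e^{2Kh}\Lambda(0).$$

Hence $\Lambda(u)\le H(\Lambda(0)+z)$, which settles the case $u^*=0$. Otherwise the same argument applied to (5) gives

$$r\Lambda(0)\le H\Big(\sum_{u\ge1}\Lambda(u)+z\Big)\le(r-1)H^2\Lambda(0)+Cz.$$

It remains to take $h$ so small that $(r-1)H^2<r-\frac12$. □

**From here to the end of § 5, assume $\theta<1$.** Then $n'/n\to1$ for intervals $[n,n']$ of length $O(\ln^2n)$.

Define $W_{n_0}=0$ and $W_{m+1}=(1-b_m)W_m+b_m\bar M_m$. Let $G_N$ be the event that, at all states and for all $n\ge N$,

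$$|W_n|\le\sqrt{b_n}\ln n,\qquad \max_{l:\,0\le t_l-t_n\le1}\Big|\sum_{m=n}^{l-1}a_mX_m\Big|\le\sqrt{a_n}\ln n,$$

where $X$ ranges over $\chi$, $M(u)$ and $\zeta(u)$. The squared weights in $W_n$ sum to $O(b_n)$, by induction from $b_n-b_{n+1}=o(b_n^2)$. Those in the second martingale sum to at most $a_n$. By the maximal Azuma inequality, the bounds at $n$ fail with probability at most $Ce^{-c\ln^2n}$. Thus $\Pr(G_N)\to1$, uniformly in $n_0\le N$ and in bounded initial conditions.

Suppose $G_N$ holds, $n\ge N$ is large and $I=[n,n']$ has length at most $2h$. Let $v$ be any deterministic policy and put $e=\max_{m\in I}\|V_m-V_v\|$. Lemma 1 and (6)–(8) give, for $l\in I$ and $u\in A$,

$$|\pi_l(u)-\Phi_{n,l}(u)\pi_n(u)|\le C(\sqrt{a_n}\ln n+s_ne).\tag{9}$$

The same bound holds for the sum of all the multipliers on $I$. Taking logarithms in the definition of $\Phi$ gives

$$|\ln\Phi_{n,l}(u)+(t_l-t_n)\Delta_v(i,u)|\le C(\sqrt{a_n}\ln n+e).\tag{10}$$

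*Lemma 2. Suppose $E_{m+1}=(1-b_m)E_m+b_m(\alpha Q_{\pi_m}E_m+\bar M_m+F_m)$ in $R^S$. On $G_N$, for large $n\ge N$ and all $l\ge n$,*

$$\|E_l\|\le e^{-(1-\alpha)\sum_{m=n}^{l-1}b_m}\|E_n\|+C\Big(\sqrt{b_n}\ln n+\max_{n\le m<l}\|F_m\|\Big).$$

*Proof.* Iterate the inequality

$$\|E_{m+1}-W_{m+1}\|\le(1-(1-\alpha)b_m)\|E_m-W_m\|+b_m(\|W_m\|+\|F_m\|).\qquad\square$$

If $E$ is bounded and $l\ge2n$, the first term can be absorbed into the second. The lemma applies to $E_m=V_m-V_{\pi_m}$ with $F_m=O(s_m)$. It also applies to $E_m=V_m-V_v$ with $F_m(i)=\sum_u\pi_m(i,u)\Delta_v(i,u)$.

Let $\mathcal T_n(v)$ be the event that

$$\|V_n-V_v\|\le\sqrt{b_n}\ln^2n\quad\text{and}\quad\pi_n(i,u)\le\sqrt{a_n}\ln^2n\ \text{ whenever }\Delta_v(i,u)\ne0.$$

It depends on $v$ only through $V_v$.

*Lemma 3. Almost surely, $V_n\to V_v$ for some deterministic policy $v$, which may depend on the sample path. Moreover, for all large $n$, the event $\mathcal T_n(v)$ holds and $\|\pi_m-\pi_n\|\le n^{-1/5}$ whenever $0\le t_m-t_n\le\ln^2n$.*

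*Proof.* Almost surely some $G_N$ holds. Lemma 2 gives $V_n-V_{\pi_n}\to0$, and the sum of the multipliers on an $h$-block tends to zero. So $\pi_n$ is a stochastic approximation of

$$\dot\pi(i,u)=-\pi(i,u)\Delta_{V_\pi}(i,u),\tag{11}$$

with errors whose partial sums over intervals of bounded length tend to zero. The limit set of such a sequence is connected and internally chain transitive. It consists of equilibria if the ODE has a strict Lyapunov function taking finitely many values on the equilibria (Benaïm 1999, proposition 4.1, theorem 5.7 and proposition 6.4).

Along (11),

$$\dot V_\pi=-(I-\alpha Q_\pi)^{-1}\sum_u\pi(\cdot,u)\Delta_{V_\pi}(\cdot,u)^2,$$

so $\sum_iV_\pi(i)$ is a strict Lyapunov function. At an equilibrium $\pi$ we have $V_\pi=V_v$ for any $v$ with $\pi(i,v(i))>0$ for all $i$. There are finitely many such vectors. By connectedness, $V_n\to V_v$ for some $v$, and $\pi_n(i,u)\Delta_v(i,u)\to0$.

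Let $e_n=\sup_{m\ge n}\|V_m-V_v\|$. Let $w_n$ be the supremum of $\pi_m(i,u)$ over $m\ge n$ and pairs with $\Delta_v(i,u)\ne0$. Lemma 2 gives

$$e_{2n}\le C(\sqrt{b_n}\ln n+w_n).$$

By (10), the factor $\Phi(u)$ of an $h$-block tends to $e^{-h\Delta_v(i,u)}$. If $\Delta_v(i,u)>0$, iterate (9) forward from $n$. If $\Delta_v(i,u)<0$, use (9) to bound the value at the start of a block by that at its end, and iterate to infinity using $\pi\le1$. Together these give

$$w_{2n}\le C(\sqrt{a_n}\ln n+s_ne_n).$$

Thus $e_{4n}\le C(\sqrt{b_n}\ln n+s_ne_n)$. Since $s_n\to0$ and $e_n$ is monotone, $e_n=O(\sqrt{b_n}\ln n)$. Since $s_n\sqrt{b_n}=\sqrt{a_ns_n}$, it follows that $w_n=O(\sqrt{a_n}\ln n)$.

Finally, (9) and (10) now show that every coordinate of $\pi$ varies by $O(n^{-1/4}\ln n)$ on an $h$-block starting at $n$. This gives the last claim. □

The linearization of (11) at $v$ has eigenvalues $-\Delta_v(i,u)$, $u\ne v(i)$. Every suboptimal $v$ is therefore linearly unstable.

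We shall use two consequences of $\mathcal T_m(v)$. First, by (7), partial sums of the lag starting at $n$ are

$$O(\sqrt{a_ns_n}\,\ln^2n)\tag{12}$$

as long as $\mathcal T_m(v)$ holds. Secondly, suppose $v$ is nondegenerate and $i$ has an improving action. The variance of a mixture is at least the mixture of the variances, so on $\mathcal T_m(v)$, for large $m$,

$$\operatorname{Var}(\chi_m\mid\mathcal F_m)\ge\operatorname{Var}(\bar M_m\mid\mathcal F_m)\ge c.\tag{13}$$

## 4. Convergence analysis

Fix a suboptimal $v$ and an improving pair $(i,\bar u)$ attaining $\kappa(v)$. Put $g=-\Delta_v(i,\bar u)$ and $d=\Delta_v(i,0)$. We treat two cases together.

*Case I:* $\gamma=0$.

*Case II:* $0<\gamma<\infty$ and $v$ is nondegenerate.

Fix $T\ge1$, $\epsilon\in(0,g)$ and $\gamma'>\gamma$. In case I require also that $\gamma'<\min(1/10,(\theta-q)/2)$. A *trial* starting at $n$ consists of an $h$-block followed by $J+1$ consecutive $T$-blocks, where

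$$J=\Big\lceil\frac{(\gamma'+\epsilon)\ln n}{(g-\epsilon)T}\Big\rceil.$$

The trial is *regular* if $\sigma_m\ge n^{-\gamma'}$ and $\sigma_m\ge(1-1/\ln n)\sigma_n$ throughout. Let $\tau$ be the first $m\ge n$ at which $\mathcal T_m(v)$ fails or $\|\pi_m-\pi_n\|>n^{-1/5}$. The trial *succeeds* if $\tau$ occurs within it.

*Lemma 4. For large $n$, a regular trial succeeds with conditional probability at least $c\varphi_T^{J+1}$ given $\mathcal F_n$. Here $\varphi_T\in(0,1)$ does not depend on $\gamma'$ or $\epsilon$. In case II, $\varphi_T=e^{-d^+T+o(T)}$ as $T\to\infty$.*

*Proof.* We may assume that $\mathcal T_n(v)$ holds. Choose $u^*$ with $\pi_n(u^*)\ge1/(r+1)$. Then $u^*\ne\bar u$, and $\lambda(u^*)$ vanishes before $\tau$. Suppose first that $u^*\ne0$, and put

$$U=\{1,\ldots,r\}\setminus\{u^*\},\qquad\rho^2=\operatorname{Var}(\chi_n\mid\mathcal F_n)+\sigma_n^2.$$

We always have $\rho\ge\sigma_n\ge n^{-\gamma'}$. In case II, (13) gives $\rho\ge c$, so $\sigma_n/\rho\to0$.

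*Step 1: Diffusion approximation.* The conditional variance of $\chi_m$ is a polynomial in $(V_m,\pi_m)$. Before $\tau$ it therefore changes by $O(n^{-1/5})=o(\rho^2)$. By (12), partial sums of the lag are $o(\rho\sqrt{a_n})$. Also $a_n=o(\rho\sqrt{a_n})$.

On a block $[l,l']$ of the trial, use the time variable $t=t_m-t_l$. Let $B^0$ and $B^u$, $u\in U$, be the linear interpolations of the martingales with increments

$$\frac{a_m(\chi_m-\sigma_m\zeta_m(u^*))}{\rho\sqrt{a_n}}\qquad\text{and}\qquad\frac{f_m(u)}{\sigma_n\sqrt{a_n}}.$$

From $\tau$ onwards, replace the first increment by $a_m\zeta_m(u^*)/\sqrt{a_n}$. The increments are uniformly $o(1)$ and conditionally uncorrelated, with conditional variances $a_m(1+o(1))$. By the martingale functional central limit theorem (Ethier & Kurtz 1986, theorem 7.1.4), the law of $B$ given $\mathcal F_l$ tends to that of standard Brownian motion. The convergence is uniform in the block and in the past, because the theorem applies along any sequence of these.

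Let $Y^u$ solve $dY^u=-\Delta_v(i,u)Y^u\,dt+dB^u$ with $Y^u_0=0$. It is a continuous functional of $B^u$. Put

$$\beta=\frac{\sigma_n}{\rho}\max_{u\in U}\sup_t|B^u_t|,$$

with $\beta=0$ if $U$ is empty. Start $Z$ at $l$. On $\{\tau>l'\}$ we have

$$\frac{Z_m(0)}{\rho\sqrt{a_n}}=Y^0_t+O(\beta)+o(1),\qquad\frac{Z_m(u)}{\sigma_n\sqrt{a_n}}=Y^u_t+o(1)\quad(u\in U),\tag{14}$$

and $\Phi_{l,m}(u)=e^{-\Delta_v(i,u)t}+o(1)$ for all $u$. The $o(1)$ terms tend to zero in conditional probability, uniformly on the block.

Indeed, if $d_m(u)$ is replaced by $\Delta_v(i,u)$, these statements follow from (6) by summation by parts. The replacement introduces a forcing term equal to $a_m(d_m(u)-\Delta_v(i,u))$ times the new solution. The expression in parentheses is a bounded martingale difference plus $o(1)$. So the partial sums of this term are negligible on the scale of the solution, and (8) bounds the resulting error.

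*Step 2: Leaving the face.* On the initial $h$-block require $\sup_t|B^0_t-t|<\delta_0$ and $\sup_t|B^u_t|<\delta_0$ for $u\in U$. This event has probability bounded away from zero. On it, unless $\tau$ occurs,

$$Z_m(0)\ge(ct-C\delta_0)\rho\sqrt{a_n},\qquad|Z_m(u)|\le C\delta_0\rho\sqrt{a_n}\quad(u\in U).$$

By lemma 1 the multipliers sum to at most $C\delta_0\rho\sqrt{a_n}$. For a small fixed $\delta_0$, equation (5) shows that the block ends with

$$\pi(0)\ge c_0\rho\sqrt{a_n},\tag{15}$$

where $c_0>0$ is a constant.

*Step 3: Staying off the face.* On each $T$-block require

$$\min_{t\le T}(c_0e^{-dt}+Y^0_t)>\delta,\qquad Y^0_T>c_0+\delta,\tag{16}$$

$$\beta<\delta',\qquad Y^{\bar u}_T>\delta''\ \text{ if }\bar u\ne0.\tag{17}$$

For Brownian motion, (16) and (17) are independent. A time change and the reflection principle show that the probability of (16) with $\delta=0$ is

$$\psi_T=\Pr\big(c_0e^{dT}<\mathcal N\le c_0e^{dT}+2c_0\big)=e^{-d^+T+o(T)},$$

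where $\mathcal N$ is centred Gaussian with variance $\int_0^Te^{2ds}\,ds$.

Choose $\delta>0$ so that (16) has probability greater than $\psi_T/2$. Next choose $\delta'$ small relative to $\delta$, as required below, and then choose $\delta''$ small. Since $\sigma_n/\rho\le1$, the event (17) contains a fixed open set of positive Wiener measure. In case II, since $\sigma_n/\rho\to0$, it eventually contains a fixed open set of measure greater than $1/3$.

For large $n$, therefore, (16) and (17) hold, with errors in step 1 as small as we please, with conditional probability at least some $\varphi_T\in(0,1/7]$. In case II we may take $\varphi_T=\psi_T/7$.

Suppose that this happens on $[l,l']$, that (15) holds at $l$, and that $\tau>l'$. As long as $\pi(0)$ stays positive, $\lambda(0)$ vanishes. The first estimate in the proof of lemma 1 then bounds the sum of the other multipliers by $C_T\beta\rho\sqrt{a_n}$. For $\delta'$ small enough, (5), (14) and (16) yield

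$$\pi_m(0)\ge\Phi_{l,m}(0)\pi_l(0)+(Y^0_t-\delta/2)\rho\sqrt{a_n}\ge\tfrac13\delta\rho\sqrt{a_n}.$$

A single step moves $\pi(0)$ by $o(\rho\sqrt{a_n})$, so by induction it stays positive throughout the block. The second condition in (16) restores (15) at $l'$. Moreover,

$$\pi_{l'}(\bar u)\ge e^{(g-\epsilon)T}\pi_l(\bar u)+c\sigma_n\sqrt{a_n}.\tag{18}$$

For $\bar u=0$ this follows from the preceding display. For $\bar u\ne0$ it follows from (4), (14) and (17).

*Step 4: Conclusion.* Suppose that every block meets its requirements and that $\tau$ does not occur. Then (18) gives $\pi(\bar u)\ge c\sigma_n\sqrt{a_n}\,n^{\gamma'+\epsilon}\ge cn^\epsilon\sqrt{a_n}$ at the end of the trial. This contradicts $\mathcal T_m(v)$. Multiplying the conditional probabilities proves the claim.

If $u^*=0$, then $\lambda(0)$ vanishes before $\tau$. We need only require $Y^{\bar u}_T>\delta''$ on each $T$-block. This has probability greater than $1/3$ for small $\delta''$, and again gives (18). □

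**Theorem 1.** *Let $\theta<1$, and let the initial condition be arbitrary.*

(a) *If $\gamma=0$, then almost surely $V_n\to V^*$ and $\pi_n$ converges to the set of optimal policies.*

(b) *If $v$ is suboptimal and nondegenerate, $\gamma<\infty$ and $\gamma\kappa(v)<1-\theta$, then $\Pr(V_n\to V_v)=0$.*

*Proof.* By lemma 4, a regular trial succeeds with conditional probability at least $cn^{-x}$, where

$$x=\frac{\gamma'+\epsilon}{g-\epsilon}\cdot\frac{\ln(1/\varphi_T)}{T}.$$

In case I, fix $T=1$ and take $\gamma'$ and $\epsilon$ small. In case II, $x$ can be brought arbitrarily close to $\gamma d^+/g=\gamma\kappa(v)$. Under either hypothesis of the theorem we can thus arrange that $x<1-\theta$.

There are infinitely many $N$ with $\sigma_{2N}\ge N^{-\gamma'}$. For such $N$, the interval $[N,2N]$ contains at least $cN^{1-\theta}/\ln N$ consecutive trials. Only $O(\ln^2N)$ of them are irregular, because $\ln\sigma_m$ falls by $O(\ln N)$ in total.

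Along a sequence of disjoint intervals of this kind, the conditional probabilities of success have an infinite sum. By the conditional Borel–Cantelli lemma, infinitely many trials succeed almost surely. On $\{V_n\to V_v\}$, lemma 3 allows only finitely many successes. Hence this event is null.

This proves (b). When $\gamma=0$ it excludes every suboptimal $v$, and (a) follows from lemma 3. □

## 5. Trapping analysis

We now show that the threshold in theorem 1(b) is exact. Let $v$ be suboptimal and nondegenerate, with $\kappa(v)>0$ and $\gamma\kappa(v)>1-\theta$. Choose a finite $\gamma'<\gamma$ with $\gamma'\kappa(v)>1-\theta$. Then $\sigma_n\le n^{-\gamma'}$ for large $n$.

Start the algorithm at a time $N$ with

$$\|V_N-V_v\|\le\sqrt{b_N},\qquad\pi_N(i,u)=0\ \text{ whenever }\Delta_v(i,u)\ne0.\tag{19}$$

Let $\tau$ now denote the first $n\ge N$ at which $\mathcal T_n(v)$ fails. At a state $i$ with an improving action, put $d=\Delta_v(i,0)>0$ and $g=-\min_u\Delta_v(i,u)$. Since $d/g\ge\kappa(v)$, we can choose $\nu=\nu(i)$ with

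$$(1-\theta)/d<\nu<\gamma'/g.$$

Call the $(\nu\ln n)$-block $[n,n']$ *quiet* at $i$ if $n'<\tau$ and $r\sum_{m=n}^{n'-1}\lambda_m(0)\le\frac12\delta\sqrt{a_n}$.

*Lemma 5. There are $\delta>0$ and $x>1-\theta$ such that, for large $N$ and all $n\ge N$, this block is quiet with probability at most $n^{-x}$.*

*Proof.* Put

$$R_m=\sum_{j=n}^{m-1}\Big[r\lambda_j(0)+s_j\big(V_{j+1}(i)-V_j(i)\big)\Big],\qquad w_m=\frac{\pi_m(0)-R_m}{\sqrt{a_n}}+2\delta.$$

Let $\tau'$ be the first $m\ge n$ with $m\ge\tau$ or $|R_m|>\delta\sqrt{a_n}$. By (12), a quiet block has $\tau'>n'$.

Fix a small $\epsilon>0$. For $n\le m<\min(\tau',n')$ we have

$$w_m\ge\delta,\qquad\pi_m(0)/\sqrt{a_n}\ge w_m-3\delta,\qquad d_m(0)\ge d-\epsilon.$$

Dropping the last sum in (5) gives $w_{m+1}\le w_m(1+z_m)$, where

$$z_m=-a_m(d-\epsilon)\Big(1-\frac{3\delta}{w_m}\Big)+\frac{a_m}{w_m\sqrt{a_n}}\Big(\chi_m-\sigma_m\sum_{u\ge1}\zeta_m(u)\Big).$$

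For large $n$ we have $|z_m|\le1/2$, and (13) gives $E[z_m^2\mid\mathcal F_m]\ge ca_m/w_m^2$. For $|z|\le1/2$, the function $(1+z)^{1-\epsilon}$ lies below its tangent at zero by at least a positive multiple of $z^2$. Hence

$$E[(w_{m+1}^+)^{1-\epsilon}\mid\mathcal F_m]\le w_m^{1-\epsilon}\Big(1-a_m\Big[(1-\epsilon)(d-\epsilon)-\frac{3d\delta}{w_m}+\frac{c_\epsilon}{w_m^2}\Big]\Big),$$

with $c_\epsilon>0$ independent of $\delta$. The square bracket is at least

$$d'=(1-\epsilon)(d-\epsilon)-\frac{9d^2\delta^2}{4c_\epsilon}.$$

Choose $\epsilon$, and then $\delta$, so that $\nu d'>1-\theta$. On $\{\tau'>n\}$ we have $w_n\le\ln^2n+2\delta$. Iterating gives

$$\delta^{1-\epsilon}\Pr(\tau'>n')\le E[w_{n'}^{1-\epsilon};\ \tau'>n']\le(\ln^2n+2\delta)\,n^{-\nu d'}.$$

Any $x\in(1-\theta,\nu d')$ will do. □

**Theorem 2.** *Let $\theta<1$. Let $v$ be suboptimal and nondegenerate, with $\kappa(v)>0$ and $\gamma\kappa(v)>1-\theta$. Then $\Pr(V_n\to V_v)\to1$ as $N\to\infty$, uniformly over initial conditions satisfying* (19).

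*Proof.* Divide $[N,\infty)$ into consecutive 1-blocks with left endpoints $n_j$. With $x$ as in lemma 5,

$$\sum_jn_j^{-x}\le C\sum_{m\ge N}m^{-\theta-x}\to0.$$

So with probability tending to one, $G_N$ holds and no block starting at any $n_j$ is quiet at any state with an improving action. We show that $\tau=\infty$ on this event when $N$ is large. Let $N\le m<\tau$.

*The critic.* Apply lemma 2 from time $\max(N,\lfloor m/2\rfloor)$. The forcing term is $O(\sqrt{a_m}\ln^2m)$. Using (19), we get $\|V_m-V_v\|\le C\sqrt{b_m}\ln m$.

*Pairs with a positive gap.* Iterate (9) over $h$-blocks from the same time, using (10) and (19). This gives $\pi_m(i,u)\le C\sqrt{a_m}\ln m$.

*Improving pairs.* Here $u\ne0$, since $d>0$. Let $n\in[N,m]$ be the last time with $\pi_n(u)=0$. Then $\lambda_j(u)=0$ for $n\le j<m$. Let $m'$ be the earlier of $m$ and the end of the $(\nu\ln n+3)$-block starting at $n$. By (4), $\pi_l(u)\le Z_l(u)$ on $[n,m']$.

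On each $h$-block in this interval, the partial sums of $f(u)$ are $O(\sigma_n\sqrt{a_n}\ln n)$, by $G_N$ and the monotonicity of $\sigma$. Therefore (8) and (10) give

$$\pi_l(u)\le\sqrt{a_n}\,n^{-\gamma'+\nu g+o(1)}\le\sqrt{a_n}\,n^{-c},\qquad l\in[n,m'].$$

Summing (4) now gives

$$\sum_{j=n}^{m'-1}\lambda_j(0)\le C\sum_{j=n}^{m'-1}a_j\pi_j(u)+\Big|\sum_{j=n}^{m'-1}f_j(u)\Big|=o(\sqrt{a_n}).$$

If $[n,m']$ were the full $(\nu\ln n+3)$-block, it would contain a quiet block starting at some $n_j$. Hence $m'=m$, and $\pi_m(i,u)\le\sqrt{a_m}$.

Thus, at every $m<\tau$, each quantity in the definition of $\mathcal T_m(v)$ is at most half its permitted size. The next step, of size $O(b_m)$ for the critic and $O(a_m)$ for the actor, cannot violate $\mathcal T_{m+1}(v)$. So $\tau=\infty$, and $V_n\to V_v$. □

## 6. Examples

We next show that traps are reached from the standard start. Both examples have $S=\{1,2,3\}$ and $\alpha=1/2$. States 2 and 3 are absorbing, $k(1,\cdot)=0$ and $k(3,\cdot)=1$. At state 1, action $u$ leads to state 3 with probability $p_u$, and to state 2 otherwise.

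| | $r$ | $(p_u)_{u\in A}$ | $k(2,\cdot)$ | Parameter |
|---|---|---|---|---|
| Example 1 | 2 | $(\frac34,\frac12,\frac12-g)$ | $(0,0,0)$ | $0<g<\frac12$ |
| Example 2 | 1 | $(\frac14,\frac12)$ | $(0,\mu)$ | $0<\mu<\frac18$ |

In example 1 we use (3) with $\theta<1$. In example 2 we take $a_n=1/n$ and allow any nonincreasing $b_n\in(0,1)$ such that

$$nb_n\uparrow\infty,\qquad b_n=O(n^{-q})\ \text{ for some }q>\tfrac12.\tag{20}$$

Under (20), $b_n-b_{n+1}\le b_n/n=o(b_n^2)$.

The iterates at states 2 and 3 are driven only by their own noise. From the standard start, $V_n(3)$ increases to 2 faster than any power of $n$, and $0\le V_n(1)\le V_n(3)/2$. We have $V_n(2)=0$ in example 1 and $0\le V_n(2)\le2\mu$ in example 2. Put $y_n=\frac12+\frac14V_n(2)$.

*Lemma 6. In either example, use the standard start and condition on the entire noise at states 2 and 3. For every large $N$, with positive probability, $\pi_N(1,1)=1$ and $|V_N(1)-y_N|\le3b_N$.*

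*Proof.* For $n<N$, prescribe $\xi_n(1)=3$ if $V_n(1)\le y_n$, and $\xi_n(1)=2$ otherwise. Prescribe also $\eta_n(1,1)=2$ and $\zeta_n(1,1)>0$. In example 1, add $\eta_n(1,2)=3$ and $\zeta_n(1,2)<0$. These finitely many requirements have positive probability.

For large $n$, the value $V_n(1)$ moves in the direction of $y_n$ by between $b_n/4$ and $b_n$, whereas $y_n$ moves by at most $b_n/32$. Their distance $e_n$ thus satisfies $e_{n+1}\le\max(e_n-b_n/8,\,2b_n)$. Since $\sum b_n=\infty$ and $b_{n+1}/b_n\to1$, we get $e_n\le3b_n$ beyond a deterministic time. For large $n$ it follows that

$$\tilde\pi_n(1,1)\ge(1+a_n/4)\,\pi_n(1,1).$$

In example 2 the earlier steps leave $\pi_n(1,1)$ above a positive constant. It therefore reaches 1 by a deterministic time and stays there until $N$.

In example 1, $\tilde\pi_n(1,1)\ge\pi_n(1,1)$ and $\tilde\pi_n(1,2)\le\pi_n(1,2)$ at every step. Hence $\pi_n(1,2)$ is nonincreasing. Since $\pi_{n+1}(1,1)$ equals either $\tilde\pi_n(1,1)$ or $1-\pi_{n+1}(1,2)$, the sequence $\pi_n(1,1)$ is nondecreasing and at least $1/3$.

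While both coordinates remain positive, the projection preserves their difference, which eventually grows by at least $a_n/12$ per step. So $\pi_n(1,2)$ vanishes by a deterministic time. After that, $\pi_n(1,1)$ reaches 1 as before. □

### 6.1 *Example 1: Trapping by the projection*

The policy $v\equiv1$ has $V_v=(\frac12,0,2)$ and $\Delta_v(1,\cdot)=(\frac14,0,-g)$. All other gaps vanish. It is nondegenerate, with $\kappa(v)=1/(4g)$. The only other suboptimal value vector belongs to the policy that always takes action 0, which is nondegenerate with $\kappa=0$.

Lemma 6 leads to (19) with positive probability. Theorems 1 and 2, lemma 3 and the Markov property now give, from the standard start,

$$\gamma<4g(1-\theta)\ \Longrightarrow\ \Pr(V_n\to V^*)=1,$$

$$\gamma>4g(1-\theta)\ \Longrightarrow\ \Pr(V_n\to V_v)>0.\tag{21}$$

### 6.2 *Example 2: Trapping by the lag*

Here $V^*=(\frac14,0,2)$. The better action at state 1 is the reference action itself.

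**Theorem 3.** *Let $a_n=1/n$, let $b_n$ satisfy* (20), *and let $0<\mu<\min(\frac18,q-\frac12)$. For every nonincreasing sequence $\sigma_n\ge0$, constant sequences included, the standard start in example 2 gives $V_n\to(\frac12,0,2)$ and $\pi_n(1,1)\to1$ with positive probability.*

*Proof. Step 1: Slow improvement at state 2.* Write $x_n=\pi_n(2,1)$ and $U_n=V_n(2)$. Until the projection acts,

$$U_{n+1}=(1-b_n/2)U_n+b_n\mu x_n,\qquad x_{n+1}=\Big(1-\frac{\mu-U_n/2}{n}\Big)x_n+\frac{\sigma_n\zeta_n(2,1)}{n}.$$

Let $\Pi_n=\prod_{n_0\le m<n}\big(1-(\mu-U_m/2)/m\big)$, so that $cn^{-\mu}\le\Pi_n\le1$. Consider the martingale

$$X_n=\frac12+\sum_{n_0\le m<n}\frac{\sigma_m\zeta_m(2,1)}{m\Pi_{m+1}}.$$

Its increments are $O(m^{\mu-1})$, so it converges almost surely. With positive probability it remains in $[\frac14,\frac34]$: require finitely many initial $\zeta$'s to be small, and apply Doob's inequality to the rest.

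On that event the projection never acts, and $x_n=\Pi_nX_n\le\frac34$. Then $U_n\le3\mu/2$, which gives $x_n=O(n^{-\mu/4})$. Since $nb_n\to\infty$, for each fixed $s>0$,

$$(n+1)^sU_{n+1}=\big(1-\tfrac12b_n(1+o(1))\big)n^sU_n+b_n\mu(1+o(1))\,n^sx_n.$$

Taking $s=\mu/4$ gives $U_n=O(n^{-\mu/4})$. Hence $\sum U_n/n<\infty$, and $n^\mu x_n$ has a positive finite limit. Taking $s=\mu$ now gives

$$y_n=\tfrac12+Ln^{-\mu}+o(n^{-\mu})\qquad\text{for some }L>0.$$

Condition on any realization of the noise at states 2 and 3 for which this holds. Constants may now depend on that realization.

*Step 2: The critic at state 1.* Put $z_n=\pi_n(1,0)$ and $R_n=V_n(1)-\frac12-Ln^{-\mu}$. By (1) and $nb_n\to\infty$,

$$R_{n+1}=(1-b_n)R_n+b_n\big(\bar M_n+O(z_n)+o(n^{-\mu})\big).\tag{22}$$

By lemma 6, for large $N$ we have $z_N=0$ and $R_N=o(N^{-\mu})$ with positive probability. Restart $W$ at $N$. By Azuma's inequality, with conditional probability at least $1/2$, for all $n\ge N$,

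$$|W_n|\le\sqrt{b_n}\ln n,\qquad\max_{n\le l\le2n}\Big|\sum_{m=n}^{l-1}a_m\big(\chi_m-\sigma_m\zeta_m(1,1)\big)\Big|\le n^{-1/2}\ln n.$$

Work on this event. The first bound is $o(n^{-\mu})$. The second is $o(s_nn^{-\mu})$, because $s_n\ge cn^{q-1}$ and $\mu<q-\frac12$. Below, $o(\cdot)$ refers to $N\to\infty$, uniformly in $n\ge N$.

Let $\tau$ be the first $n\ge N$ with $z_n>s_nn^{-\mu}$. Before $\tau$, equation (22) and $s_n\to0$ give

$$(n+1)^\mu|R_{n+1}-W_{n+1}|\le(1-b_n/2)\,n^\mu|R_n-W_n|+o(b_n).$$

Thus $R_n=o(n^{-\mu})$ for $N\le n\le\tau$.

*Step 3: The actor cannot leave.* Suppose $\tau<\infty$, and let $n<\tau$ be the last time with $z_n=0$. Then $\lambda_m(0)=0$ for $n\le m<\tau$. By (5), $0<z_l\le Z_l(0)$ for $n<l\le\tau$, where $Z$ is started at $n$.

For $n\le m<\min(\tau,2n)$ we have $s_m\ge s_n/2$. The lag in (6) contains the term

$$Ls_m\big((m+1)^{-\mu}-m^{-\mu}\big)\le-c\,s_nn^{-\mu-1}.$$

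The rest of $f_m(0)$ has partial sums $o(s_nn^{-\mu})$, by step 2 and (7) applied to $R$. The interval $[n,2n]$ has bounded length, so (8) yields

$$0<z_l\le s_nn^{-\mu}\Big(-c\,\frac{l-n}{n}+o(1)\Big),\qquad n<l\le\min(\tau,2n).$$

For large $N$ this is impossible. If $\tau\le2n$, it contradicts the definition of $\tau$. If $\tau>2n$, the right side is negative at $l=2n$.

Hence $\tau=\infty$, so $z_n\to0$ and $V_n(1)\to\frac12$. □

Theorem 3 covers $a_n=1/n$ with $b_n=\ln n/n$. These are among the step-sizes that Borkar & Konda (1997) propose for their asynchronous algorithm. That algorithm reduces to (1)–(2) when all components are updated at every step without delay, so the example applies to it as well.

We can now answer the question of § 1.

**Theorem 4.** *For the step-sizes* (3), *the following are equivalent.*

(i) *For every finite discounted MDP and every initial condition, almost surely $V_n\to V^*$ and $\pi_n$ converges to the set of optimal policies.*

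(ii) *For every MDP with three states and at most three actions, $V_n\to V^*$ almost surely from the standard start.*

(iii) *$\theta<1$, and $\sigma_n$ is not $O(n^{-\epsilon})$ for any $\epsilon>0$.*

*Proof.* The condition on $\sigma_n$ in (iii) says that $\gamma=0$. So (iii) implies (i) by theorem 1(a), and (i) clearly implies (ii). If $\theta=1$, then (ii) fails by theorem 3. If $\theta<1$ and $\gamma>0$, then (ii) fails by (21) with $g$ small enough. □

## 7. Further directions

Three questions are not settled by these results.

*The critical case:* Theorems 1 and 2 leave out $\gamma\kappa(v)=1-\theta$. The informal argument of § 1 suggests that $v$ is avoided exactly when $\sum_na_n\sigma_n^{\kappa(v)}=\infty$. Our estimates lose factors $n^{o(1)}$ and do not prove this.

*Biased perturbations:* We have studied centred noise. A perturbation whose mean points into the simplex opposes the projection directly, and should have a different threshold.

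*Asynchronous implementations:* The counterexamples carry over, because simultaneous updating is a special case. Theorem 1 is proved only for the centralized scheme. Extending it would require control of the local clocks and delays over intervals of logarithmic length.
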